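# Stochastic Source Seeking in Degenerate Signal Fields: The Critical Cooling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** *A sensor formation can climb an unknown field by combining noisy measurements into a finite-difference gradient. This paper determines how fast the noise in the motion may decay if the team is to reach a true local maximum without any nondegeneracy assumption. We consider a shrinking, deformable formation in dimension $d\ge2$ with all-to-all communication, driven either by Gaussian sensor noise or by finite-variance sensor noise and a Gaussian dither. Suppose that the field has Hölder smoothness $\alpha\ge2$ and that the effective temperature decays like $\tau^{-\beta}$, where $\tau$ is the sum of the step-sizes. Under explicit summability conditions, the critical exponent is*

$$\beta_*=\Big(1+\frac{2(d-1)}{\min\{\alpha,4\}}\Big)^{-1}.$$

*If $\beta<\beta_*$ and bounded sets contain finitely many local maxima, almost every bounded trajectory converges to a local maximum. If $\beta>\beta_*$ and the Gaussian noise is isotropic, this fails for a field whose only local maximum is the source. The case $\beta=\beta_*$ is left open.*

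## 1 Introduction

Robots that search for a radio transmitter, a fire, or a chemical leak often have no model of the signal. They can still compare readings and move uphill. Such a search succeeds only if the team does not stall on a ridge or a saddle, and the team cannot check in advance that these features are nondegenerate.

Atanasov, Le Ny, and Pappas [1] treat this search as a stochastic approximation with a deformable formation. Their Theorem 1 states that, for a field with Lipschitz gradient, the centroid converges to a small neighborhood of a local maximum. The size of the neighborhood depends on the finite-difference error. Moreover, the underlying ordinary differential equation (ODE) argument identifies critical points and does not distinguish maxima among them. Shrinking the formation, as in the Kiefer–Wolfowitz method [2], removes the first limitation. This paper addresses the second.

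Noise is known to repel a stochastic approximation from linearly unstable points. See Pemantle [3], Raimond and Tarrès [4], and the recent work of Qiu et al. [5]. Degenerate points are different: in one dimension, Pemantle [6] and Karatapanis [7] show that they can attract the iterates. The preprint [8] studies escape from degenerate saddles into basins that satisfy a Łojasiewicz-type inequality. Annealing with logarithmic cooling gives convergence in probability to global optima [9, 10], with recent extensions to singular landscapes [11]. We ask instead for almost sure (a.s.) convergence under polynomial cooling, for fields whose critical sets may be fractal.

**Contributions**: We prove a.s. convergence of bounded trajectories to an *exact local maximum* when $\beta<\beta_*$, assuming only smoothness and local finiteness of the set of local maxima. Without the finiteness assumption, every neighborhood of the limit set contains a local maximum. For isotropic noise we show that *the exponent cannot be increased*. It equals $1/d$ under the Lipschitz-gradient hypothesis of [1], grows with smoothness, and *stops growing at four derivatives*. The main tool is a bound on the electrical resistance of sublevel sets of arbitrary $C^{3,1}$ functions. Unlike [1], we use linear finite-difference weights and let the formation shrink.

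Sec. 2 states the problem. Sec. 3 presents the algorithms and the two theorems, and Sec. 4 gives parameter choices. Technical proofs are in the appendices.

## 2 Problem Formulation

Consider $n$ sensors in $\mathbb R^d$, $d\ge2$, with centroid $m_t$ and positions $x_{i,t}=m_t+r_tp_{i,t}$. The radius $r_t\in(0,1]$ is deterministic. The shape may change at every step, subject to

$$\sum_ip_{i,t}=0,\qquad |p_{i,t}|\le1,\qquad S_t:=\sum_ip_{i,t}p_{i,t}^{\top}\succeq s_0I$$

for a constant $s_0>0$. Sensor $i$ measures $z_{i,t}=h(x_{i,t})+v_{i,t}$. Given the history $\mathcal F_t$, which includes the current positions, the noise has zero mean and variance bounded by a constant.

For $2\le\alpha<\infty$, we write $h\in C^\alpha$ if the derivatives of order $k=\lceil\alpha\rceil-1$ are locally Hölder with exponent $\alpha-k$. Thus $\alpha=2$ means that $g:=\nabla h$ is locally Lipschitz. The value $\alpha=\infty$ denotes smooth fields. Set

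$$q:=1+\frac{2(d-1)}{\min\{\alpha,4\}},\qquad\beta_*:=1/q.$$

A *peak* is a compact connected component of a set $\{h\ge a\}$ that has a neighborhood on which $h\le a$. Every point of a peak is a local maximum.

**Problem 2.1 (Exact Model-free Source Seeking).** *Using only the measurements and the relative positions, drive $m_t$ to a local maximum of $h$.*

Below, $\mathbb B_R$ is the closed ball of radius $R$ about the origin, and $\langle u\rangle_A$ is the average of $u$ over $A$. The positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

## 3 Model-free Source Seeking

### 3.1 Model-free Algorithms

**Algorithm A** allows any noise as in Sec. 2 and any shape that depends on the history. It adds an independent standard Gaussian vector $\xi_t$ to a least-squares gradient step:

$$m_{t+1}=m_t+\frac{\gamma_t}{r_t}S_t^{-1}\sum_ip_{i,t}z_{i,t}+\sqrt{2\gamma_tT_t}\,\xi_t.\tag{1}$$

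The *temperature* $T_t$ is a design parameter. We set $G_t=I$.

**Algorithm B** needs no dither. It applies when the $v_{i,t}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$ and the sequence of shapes is deterministic:

$$m_{t+1}=m_t+\frac{\gamma_t}{r_t}\sum_ip_{i,t}z_{i,t}.\tag{2}$$

Such weights are used for circular formations in [12]. Here we set $G_t=S_t$ and $T_t=\sigma^2\gamma_t/(2r_t^2)$.

By Taylor's formula, both algorithms have the form

$$m_{t+1}=m_t+\gamma_t\big(G_tg(m_t)+b_t+D_t\big)+\sqrt{2\gamma_tT_t}\,G_t^{1/2}\xi_t.\tag{3}$$

The bias $b_t$ is $\mathcal F_t$-measurable, and $|b_t|\le Cr_t$ while $m_t$ is in a bounded set. The martingale difference $D_t$ has conditional second moment at most $\nu_t^2$, where $\nu_t=C/r_t$ for Algorithm A and $\nu_t=0$ for Algorithm B.

### 3.2 Convergence Analysis

Let $\tau_t=1+\sum_{k<t}\gamma_k$. The parameters are deterministic and satisfy:

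- **(A1)** $0<\gamma_t\le1$, $\sum\gamma_t=\infty$, and $\sum\gamma_t^2<\infty$.
- **(A2)** $T_t$ is nonincreasing and $T_t\asymp\tau_t^{-\beta}$ for some $\beta>0$.
- **(A3)** For Algorithm A, $\sum\gamma_tr_t^2/T_t<\infty$ and $\sum\gamma_t^2/(r_t^2T_t)<\infty$. For Algorithm B, $\sum r_t^4<\infty$.

In both cases,

$$\sum_t\frac{\gamma_t}{T_t}\big(\gamma_t^2+r_t^2+\gamma_t\nu_t^2\big)<\infty.\tag{4}$$

We compare (3) with a diffusion instead of an ODE. Fix $R$ and a compactly supported $f\in C^\alpha$ that equals $-h$ on $\mathbb B_{R+2}$. Extend $T$ and $G$ as step functions on the intervals $[\tau_t,\tau_{t+1})$, and let

$$dX_\tau=-G(\tau)\nabla f(X_\tau)\,d\tau+\sqrt{2T(\tau)}\,G(\tau)^{1/2}dB_\tau.\tag{5}$$

The first lemma is proved in Appendix A.

**Lemma 1.** *There are constants $\delta_t\to0$ with the following property. Given $\mathcal F_t$, the sequence $(m_k)_{k\ge t}$ can be coupled with the solution of (5) started from $m_t$ at time $\tau_t$ so that, with probability at least $1-\delta_t$: if either path stays in $\mathbb B_R$, then both stay in $\mathbb B_{R+1}$ and have the same limit set.*

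For an open set $O\subset\mathbb B_{R+2}$, define the Dirichlet eigenvalue

$$\lambda(O,T)=\inf_{0\ne u\in C_c^\infty(O)}\frac{T\int|\nabla u|^2e^{-f/T}}{\int u^2e^{-f/T}}.$$

Put $I_j=[2^j,2^{j+2}]$, $\Theta_j=2T(2^j)$, and $\lambda_j(O)=\min\{1,\inf_{\tau\in I_j}\lambda(O,T(\tau))\}$. The next inequality (Appendix B) controls changes in level, residence times, and motion along valleys.

**Lemma 2.** *Fix $A>0$. Let $\psi$ be $2^{Aj}$-Lipschitz, with $|\nabla\psi|\le\Lambda$ almost everywhere on $O$. Outside an event of probability $Ce^{-cj^2}$, all $\tau\le\tau'$ in $I_j$ with $X_{[\tau,\tau']}\subset O$ satisfy*

$$\frac{f(X_{\tau'})-f(X_\tau)}{\Theta_j}+\psi(X_{\tau'})-\psi(X_\tau)\le j^2+(\tau'-\tau)\big(C\Theta_j\Lambda^2-c\lambda_j(O)\big).\tag{6}$$

*The constants do not depend on $j,O,\psi$, or the starting point and time.*

To bound $\lambda$, we need a geometric estimate. Let $\mathcal C$ be the class of functions on $\mathbb B_5$ whose derivatives of orders $0,\dots,3$ have norm at most $1$ and whose third derivative is $1$-Lipschitz. For $F\in\mathcal C$ and an invertible matrix $L$, let

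$$E(x,L)=x+\tfrac12L(e+\mathbb B_1),$$

where $e$ is the unit vector opposite to $L^\top\nabla F(x)$, or any unit vector if the gradient vanishes. This ellipsoid lies in the downhill half of $x+L\mathbb B_1$.

**Proposition 3.** *For every $\eta>0$ there is $C=C(d,\eta)$ with the following property. Let $F\in\mathcal C$ and $0<\varepsilon\le1/C$, and let $x,x'$ be joined by a path in $\mathbb B_1\cap\{F\le0\}$. Then every $u\in C^1$ satisfies*

$$\big|\langle u\rangle_{E(x,\varepsilon^2I)}-\langle u\rangle_{E(x',\varepsilon^2I)}\big|^2\le C\varepsilon^{-2(d-1)-\eta}\int_{\{F\le C\varepsilon^4\}}|\nabla u|^2.$$

The path need not have finite length. The proof is in Appendix C, and Appendix D derives the following consequence.

**Lemma 4.** *Let $U,V$ be open, with $\overline U\subset V\subset\mathbb B_{R+2}$, and suppose that $V$ contains no peak of $h$. For each $\eta>0$ there is $C$ such that, for all $T\le 1/C$ and all open $O\subset U$,*

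$$\lambda(O,T)^{-1}\le C\big(1+|O|\,T^{-q-\eta}\big).$$

These estimates give the main result.

**Theorem 1.** *Let $d\ge2$ and $h\in C^\alpha$ with $2\le\alpha\le\infty$. Run Algorithm A or B under (A1)–(A3) with $\beta<\beta_*$. Then, a.s. on the event $\sup_t|m_t|<\infty$:*

1. *$h(m_t)$ converges, and every neighborhood of the limit set of $(m_t)$ contains a peak.*
2. *If every bounded set contains finitely many local maxima, then $m_t$ converges to a local maximum.*

*The event has probability one if $g$ is globally Lipschitz, $h\to-\infty$ at infinity, and $\liminf_{|x|\to\infty}|g(x)|>0$.*

*Proof.* Both assertions are properties of the limit set. By Lemma 1, letting $t\to\infty$ and then $R\to\infty$, it suffices to prove them for $X$ on the event that it stays in $\mathbb B_{R+1}$.

Let $\Delta_j=j^2\Theta_j$. Apply Lemma 2 with $\psi=0$ and $O=\operatorname{int}\mathbb B_{R+2}$. By Borel–Cantelli, for all large $j$,

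$$f(X_{\tau'})\le f(X_\tau)+\Delta_j\qquad(\tau\le\tau'\text{ in }I_j).\tag{7}$$

Since $\sum\Delta_j<\infty$, $f(X_\tau)$ converges.

Fix $U,V$ as in Lemma 4 and consider the bands

$$O_i=U\cap\{(i-1)\Delta_j<f<(i+2)\Delta_j\}.$$

At most $C/\Delta_j$ bands are nonempty, and $\sum_i|O_i|\le3|U|$. Almost surely, for large $j$, (6) holds with $\psi=0$ for all of them.

Suppose that $X$ stays in $U$ during $[2^j,2^{j+1}]$. Let $J_i$ be the subinterval on which the running minimum of $f(X)$, taken from time $2^j$, lies in $[i\Delta_j,(i+1)\Delta_j)$. By (7), $X$ is in $O_i$ during $J_i$. Hence (6) gives $|J_i|\le Cj^2/\lambda_j(O_i)$. Summing over $i$ and using Lemma 4,

$$2^j\le C\Theta_j^{-1}+Cj^2\Theta_j^{-q-\eta}.$$

Choose $\eta$ with $\beta(q+\eta)<1$. Then this inequality fails for large $j$, so $X$ does not eventually remain in $U$.

If the limit set had a neighborhood without peaks, we could choose such $U,V$ around it as finite unions of rational balls. There are countably many such pairs, which proves assertion 1.

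Under the hypothesis of assertion 2, the peaks in a bounded set are finitely many single points. One of them, $x_*$, therefore belongs to the limit set. The limit set is connected and $h$ is constant on it, while $\{x_*\}$ is a component of $\{h\ge h(x_*)\}$. Thus the limit set is $\{x_*\}$.

For the last claim, (3) gives, for large $t$,

$$\mathbb E[-h(m_{t+1})\mid\mathcal F_t]\le-h(m_t)-\gamma_t\big(c|g(m_t)|^2-CT_t\big)+C(\gamma_tr_t^2+\gamma_t^2\nu_t^2).$$

The last term is summable. Take a ball $K$ outside which $|g|$ is bounded below. The supermartingale convergence theorem, applied up to the next entrance to $K$, shows that $m_t\in K$ infinitely often.

Choose $R$ so that $\{h\ge\min_Kh-1\}\subset\mathbb B_R$. Lemma 2 gives (7) up to the exit from $\operatorname{int}\mathbb B_{R+2}$. So a diffusion started in $K$ stays in $\mathbb B_R$ with probability tending to one as the starting time grows. By Lemma 1, the conditional probability of boundedness exceeds $1/2$ infinitely often. Lévy's zero–one law finishes the proof. ∎

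### 3.3 Sharpness of the Exponent

Faster cooling fails even when the source is the only local maximum.

**Theorem 2.** *Let $d\ge2$, $2\le\alpha\le\infty$, and $\beta>\beta_*$. There is a field $h\in C^\alpha$, tending to $-\infty$ at infinity and having exactly one local maximum $x_*$, with the following property. Run Algorithm A, or Algorithm B with $S_t=I$, under (A1)–(A3). From every initial position, with positive probability, $(m_t)$ is bounded and $\liminf_t|m_t-x_*|>0$.*

The proof is in Appendix E. For $\alpha\le4$, the obstacle is a nearly space-filling ridge. At temperature $T$ it has width $\varepsilon=T^{1/\alpha}$ and length close to $\varepsilon^{-(d-1)}$, so diffusing along it takes time close to $T^{-q}$. For $\alpha>4$, the obstacle is a flat region with a narrow outlet.

## 4 Applications

Every $\beta>0$ is compatible with (A1)–(A3). Take $\gamma_t=(t+1)^{-a}$ with $a<1$ and $a-\beta(1-a)>1/2$. For Algorithm A, use $T_t=(t+1)^{-\beta(1-a)}$ and $r_t=(t+1)^{-1/4}$. For Algorithm B, use $r_t^2=(t+1)^{-a+\beta(1-a)}$.

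For example, run Algorithm B in the plane with $S_t=I$, $\gamma_t=(t+1)^{-3/4}$, and $r_t=(t+1)^{-b}$, where $1/4<b<3/8$. Then $\beta=3-8b$. For fields with Lipschitz gradient, the conclusions of Thm. 1 hold if $b>5/16$ and can fail if $b<5/16$. For $\alpha\ge4$, the dividing value is $7/24$.

For Algorithm B, the classical Kiefer–Wolfowitz condition $\sum\gamma_t^2/r_t^2<\infty$ is equivalent to $\beta>1$. It therefore lies in the failing range for every $\alpha$.

## 5 Conclusion

A shrinking formation can reach an exact local maximum without any condition on the other critical points, and the admissible cooling rate is determined by dimension and smoothness. We have not settled the boundary case $\beta=\beta_*$, nor treated non-Gaussian sensor noise without a dither. The constant in Proposition 3 comes from compactness and is not explicit.

## Appendix A: Proof of Lemma 1

Condition on $\mathcal F_t$, with $t$ large. After the first exit of $(m_k)_{k\ge t}$ from $\mathbb B_{R+1}$, continue (3) with $g=-\nabla f$ and $b_k=D_k=0$. It suffices to couple this modified sequence with $X$ so that their distance stays below $1$ and tends to zero.

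Let $e_t=0$ and $e_{k+1}=(1-\gamma_k)e_k+\gamma_kD_k$. Then

$$\mathbb E[|e_{k+1}|^2\mid\mathcal F_k]\le(1-\gamma_k)|e_k|^2+\gamma_k^2\nu_k^2.$$

Supermartingale convergence and the maximal inequality give $e_k\to0$ a.s. and $\mathbb P(\sup_k|e_k|\ge1/2)\le4\sum_{k\ge t}\gamma_k^2\nu_k^2$. Multiplying the recursion by $\tau_{k+1}^\beta\le(1+\gamma_k/2)\tau_k^\beta$ and summing gives

$$\sum_{k\ge t}\frac{\gamma_k}{T_k}\mathbb E|e_k|^2\le C\sum_{k\ge t}\frac{\gamma_k^2\nu_k^2}{T_k}.\tag{8}$$

Realize $\sqrt{\gamma_k}\,\xi_k$ as the increments of a Brownian motion. Interpolate $Y_{\tau_k}=m_k-e_k$ on $[\tau_k,\tau_{k+1}]$ by

$$dY=(-G_k\nabla f(m_k)+b_k+e_k)\,d\tau+\sqrt{2T_k}\,G_k^{1/2}dB.$$

This is (5) with an additional adapted drift $a_\tau$, and

$$\mathbb E|a_\tau|^2\le C\big(r_k^2+\mathbb E|e_k|^2+\gamma_k^2+\gamma_kT_k\big).$$

By Girsanov's theorem, the relative entropy of the law of $Y$ with respect to that of $X$ is at most $C\,\mathbb E\int_{\tau_t}^\infty|a_\tau|^2/T\,d\tau$. This comparison is standard for Langevin discretizations [13]. By (A1), (4), and (8), the bound tends to zero uniformly as $t\to\infty$. Pinsker's inequality then gives a coupling in which $Y=X$ with probability tending to one.

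Finally, the maximal Brownian displacement of $Y$ on the $k$th interval has fourth moment at most $C\gamma_k^2T_k^2$, which is summable. Hence $\sup_{[\tau_k,\tau_{k+1}]}|Y_\tau-m_k|\to0$ a.s. With probability tending to one, this supremum is below $1$ for all $k\ge t$. ∎

## Appendix B: Proof of Lemma 2

Write $\Theta=\Theta_j$ and $\Psi=f/\Theta+\psi$. On an interval where $T,G$ are constant, let $P_s$ be the semigroup of (5) killed outside $O$. It is symmetric on $L^2(O,e^{-f/T}dx)$, with Dirichlet form

$$\mathcal E(u,u)=T\int\nabla u^\top G\nabla u\,e^{-f/T},\qquad u\in H_0^1(O).$$

We use Davies' exponential perturbation [14]. For Lipschitz $\chi$,

$$\mathcal E(e^\chi u,e^{-\chi}u)=\mathcal E(u,u)-T\int u^2\,\nabla\chi^\top G\nabla\chi\,e^{-f/T}.$$

Thus $e^{-\chi}P_se^\chi$ has $L^2$ norm at most $\exp\big(s[CT\|\nabla\chi\|_{L^\infty(O)}^2-c\lambda_j(O)]\big)$.

Let $p=\Theta/T\in[2,C]$ and $\chi=p\psi/2$. For $u\ge0$, Jensen's inequality gives

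$$\big(e^{-\psi}P_s(e^\psi u)\big)^{p/2}\le e^{-\chi}P_s(e^\chi u^{p/2}).$$

Also, $\|u\|_{L^p(e^{-f/T}dx)}=\|e^{-f/\Theta}u\|_{L^p(dx)}$. Consequently, $e^{-\Psi}P_se^\Psi$ has norm at most $e^{s\omega}$ on $L^p(dx)$, where $\omega=C\Theta\Lambda^2-c\lambda_j(O)$.

The temperature now enters only through $p$, which increases with time. Normalize Lebesgue measure on $\mathbb B_{R+2}$, so that $L^p$ norms increase with $p$. The operator bounds then compose without loss. Hence the function

$$H(x)=\mathbb E\big[e^{\Psi(X_{\tau'})-\Psi(x)};\,X_{[\tau,\tau']}\subset O\ \big|\ X_\tau=x\big]$$

satisfies $\|H\|_2\le e^{(\tau'-\tau)\omega}$.

Take a time grid of spacing $\delta=2^{-A'j}$, with $A'$ a large constant. Let $\tau$ be a grid time at least $\delta$ after the start. On $[\tau-\delta,\tau]$, the Girsanov density relative to the driftless process has bounded second moment. Cauchy–Schwarz and the Gaussian density bound give $\mathbb EH(X_\tau)\le C2^{Cj}\|H\|_2$.

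Markov's inequality and a union bound now prove (6), with $j^2/2$ in place of $j^2$, for all such grid pairs outside probability $Ce^{-cj^2}$. Outside a further event of this size, $X$ moves at most $Cj\sqrt\delta$ in every subinterval of $I_j$ of length $2\delta$. For $A'$ large, rounding $\tau,\tau'$ inward to the grid changes each side of (6) by at most $1$. The same modulus bound covers intervals too short to round. ∎

## Appendix C: Proof of Proposition 3

The proof combines a decomposition of the critical set in the spirit of Morse [15], an induction on scales, and Yomdin's method of polynomial approximation [16]. The special role of four derivatives is familiar from Fefferman and Phong [17].

### C.1 A covering lemma

A *cell* is a triple $(x,L,\mu)$ with $L$ invertible and $\|L\|^4\le\mu\le1$. Its *core* is the interior of $x+L\mathbb B_1$, and its *weight* is $\mu^{d/2+\eta/4}/|\det L|$. Put $\tilde F(z)=F(x+Lz)/\mu$. The cell is *active* if $\tilde F\in\mathcal C$. It is *solved* if one of the following holds:

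- (a) $\tilde F>0$ on $\mathbb B_1$.
- (b) $\tilde F<0$ on $\mathbb B_2$.
- (c) For some unit vector $e$, $\nabla\tilde F(z)\cdot v<0$ for all $z\in\mathbb B_5$ and $v\in3e+\mathbb B_2$.

**Lemma 5.** *There are $\mu_*,C_*>0$, depending only on $d$ and $\eta$, such that for every $F\in\mathcal C$ the ball $\mathbb B_1$ is covered by the cores of two finite families of cells, with centers in $\mathbb B_1$ and $\|L\|\le1/20$:*

- *active cells with $\mu_*\le\mu\le1/2$ and total weight at most $1/2$;*
- *solved cells with $\mu=1$ and total weight at most $C_*$.*

*Proof.* First fix $F$, and let $\Sigma=\{x\in\mathbb B_1:F(x)=0,\ \nabla F(x)=0\}$. For $x\in\Sigma$, put $H_x=\nabla^2F(x)$. Let $N_x$ be the kernel of the linear map

$$v\mapsto\Big(H_xv,\ \nabla^3F(x)[v,\cdot,\cdot]\big|_{\ker H_x\times\ker H_x}\Big).\tag{9}$$

Suppose that $x'=x+v\in\Sigma$ and $\operatorname{rank}H_{x'}=\operatorname{rank}H_x$. Since both gradients vanish, $H_xv=O(|v|^2)$. Write

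$$H_{x'}=H_x+\nabla^3F(x)[v]+O(|v|^2)$$

in blocks on $(\ker H_x)^\perp\oplus\ker H_x$. For small $v$ the first diagonal block is invertible, and equality of ranks makes its Schur complement zero. The second diagonal block is therefore $O(|v|^2)$. Thus both components of (9) are $O(|v|^2)$, and

$$\operatorname{dist}(x'-x,N_x)\le M(x)|x'-x|^2\tag{10}$$

for some positive integer $M(x)$.

Partition $\Sigma$ into countably many sets $A_k$ on which the rank, $m=\dim N_x$, and $M=M(x)$ are constant. Refine the partition so that each set has small diameter and its spaces $N_x$ are close to a fixed subspace. By (10), projection onto that subspace is bi-Lipschitz on the set. Hence $A_k$ has a $\rho$-net of at most $C_k\rho^{-m}$ points for every small $\rho$.

At a net point $x$, let $L$ be multiplication by $2\rho$ on $N_x$ and by $2M\rho^2$ on $N_x^\perp$. By (10), the resulting cores cover $A_k$.

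All Taylor coefficients of $F(x+L\,\cdot)$ up to order three are $O(\rho^4)$. Indeed, the affine part vanishes, $H_x$ annihilates $N_x$, and $\nabla^3F(x)$ vanishes on $N_x^3$. The third derivative of $F(x+L\,\cdot)$ is $(2\rho)^4$-Lipschitz. So for $\mu=C_k'\rho^4$, with $C_k'$ large, the cell is active and the derivatives of $\tilde F$ up to order three are bounded by $1/2$. The total weight of these cells is at most

$$C_k''\,\rho^{-m}\,\frac{\rho^{2d+\eta}}{\rho^{m+2(d-m)}}=C_k''\rho^\eta.$$

Choose $\rho=\rho_k$ so small that these bounds sum to at most $1/2$, with $\mu\le1/2$ and $\|L\|\le1/20$. Finitely many of the cores cover the compact set $\Sigma$.

At each remaining point of $\mathbb B_1$, either $F\ne0$ or $\nabla F\ne0$. A sufficiently small ball about it, with $\mu=1$, is a solved cell. Finitely many such balls complete the cover.

The same cover works for every member of $\mathcal C$ that is close enough to $F$ in the uniform norm of the derivatives up to order three. The class $\mathcal C$ is compact in this norm. Finitely many covers therefore suffice, which gives $\mu_*$ and $C_*$. ∎

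Apply Lemma 5 to $F$, and then repeatedly to $\tilde F$ for each cell of the active family with $\mu>\varepsilon^4$. A child $(x',L',\mu')$ of $(x,L,\mu)$ gives the cell $(x+Lx',LL',\mu\mu')$, so weights multiply.

The process ends with a finite cover by *leaves*. The active cells of generation $k$ have total weight at most $2^{-k}$, so the leaves have total weight at most $C$. Every leaf has $\mu\ge\mu_*\varepsilon^4$. For each leaf put

$$\theta=\min\{1,\varepsilon^2/\sqrt\mu\},\qquad\hat L=\theta L.$$

The weight bound gives

$$\sum_{\text{leaves}}|\det\hat L|^{-1}\le C\varepsilon^{-2d-\eta}.\tag{11}$$

### C.2 Chains of ellipsoids

A *chain* is a finite sequence of ellipsoids in $\mathbb B_2$ such that each consecutive pair lies in a convex subset of $\{F\le C\varepsilon^4\}$ of diameter at most $C\varepsilon$. Tile space by cubes $Q$ of side $\varepsilon$. The *cost* of the chain is $\sum_Q1/v_Q$, where $v_Q$ is the smallest volume of a member that meets $Q$. Cubes that meet no member contribute zero. Cost is subadditive under concatenation.

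We claim that the first and last members $E,E'$ of a chain satisfy

$$|\langle u\rangle_E-\langle u\rangle_{E'}|^2\le C\varepsilon^2\cdot\text{cost}\cdot\int_{\{F\le C'\varepsilon^4\}}|\nabla u|^2.\tag{12}$$

We use the following fact [16, Ch. 4]. A semialgebraic subset of a unit ball, described by boundedly many polynomials of bounded degree, has boundedly many components. Any two points of one component are joined within it by a curve of bounded length. The bounds depend only on the dimension and on the number and degrees of the polynomials.

Let $Q^*$ be a ball of radius $C\varepsilon$ about $Q$, with $C$ large. Let $P_Q$ be the cubic Taylor polynomial of $F$ at its center, so that $|F-P_Q|\le C\varepsilon^4$ on $Q^*$. For dyadic $v$, consider the pairs $(a,L)$ with $L$ symmetric positive definite and

$$\det L\ge v,\qquad a+L\mathbb B_1\subset Q^*\cap\{P_Q\le C\varepsilon^4\}.$$

By quantifier elimination, the fact applies to this set after translation and scaling by $\varepsilon$. Along a curve in the set, the derivative of $\langle u\rangle_{a+L\mathbb B_1}$ is at most $C(|\dot a|+\|\dot L\|)v^{-1/2}n_Q$, where

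$$n_Q^2=\int_{Q^*\cap\{F\le C'\varepsilon^4\}}|\nabla u|^2.$$

So the averages arising from one component lie in an interval of length $C\varepsilon v^{-1/2}n_Q$.

Linear interpolation of $(a,L)$ between consecutive members of the chain stays in their common convex set. It also keeps the determinant at least the smaller endpoint value. Both members therefore lie in one component, for a cube $Q$ meeting the smaller member and some $v\ge cv_Q$.

The corresponding intervals cover all values between $\langle u\rangle_E$ and $\langle u\rangle_{E'}$. Summing over components and dyadic $v$, their total length is at most $C\varepsilon\sum_Qv_Q^{-1/2}n_Q$. Cauchy–Schwarz and the bounded overlap of the balls $Q^*$ prove (12).

### C.3 Construction of the chain

Since the path is connected, there are points $p_0=x,\dots,p_l=x'$ on it and $l$ distinct leaves such that the $k$th core contains $p_{k-1}$ and $p_k$. Put $\hat L_0=\hat L_{l+1}=\varepsilon^2I$.

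*Changing shape at $p=p_k$.* Call $L$ *adapted* if $\|L\|\le C\varepsilon$ and the multilinear forms $\nabla^2F(p)$ and $\nabla^3F(p)$ are bounded by $C\varepsilon^4$ on $L\mathbb B_1$. By Taylor's formula, the downhill half of $p+2L\mathbb B_1$ then lies in $\{F\le C\varepsilon^4\}$.

Both $\hat L_k$ and $\hat L_{k+1}$ are adapted. By simultaneous diagonalization, their ellipsoids are generated by matrices with columns $e_i$ and $a_ie_i$, for some basis $(e_i)$ and numbers $a_i>0$. Let $L_s$ have columns $a_i^se_i$, $0\le s\le1$.

The column lengths, the determinant, and the coefficients of both forms in these columns are geometric interpolations of their endpoint values. So every $L_s$ is adapted, and $|\det L_s|$ is at least the smaller endpoint value. Small steps in $s$ give a chain from $E(p,\hat L_k)$ to $E(p,\hat L_{k+1})$. It meets boundedly many cubes, so its cost is at most $C(|\det\hat L_k|^{-1}+|\det\hat L_{k+1}|^{-1})$.

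*Crossing a leaf.* We join $E(p_{k-1},\hat L_k)$ to $E(p_k,\hat L_k)$ at cost $C/|\det\hat L_k|$. In an active leaf $(x,L,\mu)$, both lie in $x+L\mathbb B_2\subset\{F\le\varepsilon^4\}$, and one step suffices.

In a solved leaf, work in the coordinates of $\tilde F$ and call the two points $z,z'$. Type (a) cannot occur. A set of diameter $C\sqrt\theta$ in these coordinates has actual diameter at most $C\varepsilon$.

In type (b), enlarge the first ellipsoid to $z+\sqrt\theta\,\mathbb B_1$ and translate this ball to $z'$ in small steps.

In type (c), the convex hull of $z$ and $3e+\mathbb B_1$ lies in $\{\tilde F\le0\}$ and in the downhill half-space at $z$. Pass to the ball $z+s(3e-z)+s\mathbb B_1$, first with $s=\theta/5$ and then with $s=\sqrt\theta$. Translate the latter in small steps until its center is $3e$. Then reverse the procedure toward $z'$.

In both types, boundedly many members have radius of order $\theta$, and they cost $C/|\det\hat L_k|$. The other members have actual volume at least $c\theta^{-d/2}|\det\hat L_k|$. They meet at most $C(\mu^{1/4}/\varepsilon)^d=C\theta^{-d/2}$ cubes, so they have the same cost bound.

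By (11), the whole chain costs at most $C\varepsilon^{-2d-\eta}$. Inequality (12) proves the proposition. ∎

## Appendix D: Proof of Lemma 4

We follow the path method for spectral bounds [9], with Proposition 3 in place of a tube of fixed width. We may assume that $\alpha\le4$.

Fix $x\in O$. The component of $\{h>h(x)-T\}$ that contains $x$ cannot lie in $V$. Otherwise $h$ would attain its maximum over that component on a compact subset, whose components would be peaks. So a path in $\overline V\cap\{f\le f(x)+T\}$ joins $x$ to some $x'\in\partial V$.

Let $\varepsilon=T^{1/\alpha}$. Convolve $f$ at scale $\varepsilon$ with a smooth compactly supported kernel of integral one whose moments of orders $1,2,3$ vanish. The result $f_\varepsilon$ satisfies $|f-f_\varepsilon|\le CT$, and its derivatives up to order four are bounded by $CT/\varepsilon^4$. For suitable constants $c_0,C_0$, the function

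$$F(z)=c_0\varepsilon^4T^{-1}\big[f_\varepsilon((R+2)z)-f(x)-C_0T\big]$$

belongs to $\mathcal C$ and is nonpositive on the rescaled path.

Let $u\in C_c^\infty(O)$. For small $T$, $u$ vanishes within distance $C\varepsilon^2$ of $x'$. Proposition 3 therefore bounds the average of $u$ over a ball inscribed in a half-ball at $x$ of radius $(R+2)\varepsilon^2$. Both this half-ball and the domain of integration lie in $\{f\le f(x)+CT\}$.

The potential estimate for convex sets [18, Lemma 7.16] bounds the difference between $u(x)$ and this average by $C\int|x-y|^{1-d}|\nabla u(y)|\,dy$, taken over the half-ball. Put $W=|\nabla u|e^{-f/2T}$ and $k(y)=|y|^{1-d}\mathbf 1_{|y|\le C\varepsilon^2}$. Then

$$|u(x)|e^{-f(x)/2T}\le C(k*W)(x)+C\varepsilon^{-(d-1)-\eta/2}\|W\|_2.$$

Square, integrate over $O$, and use Young's inequality with $\|k\|_1^2\le C\varepsilon^4\le CT$. This gives

$$\int u^2e^{-f/T}\le C\big(T+|O|\varepsilon^{-2(d-1)-\eta}\big)\|W\|_2^2,$$

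which implies the lemma. ∎

## Appendix E: Proof of Thm. 2

It suffices to find $f=-h$ and a compact set $\mathcal K\not\ni x_*$ in which (5), with $G=I$, stays forever with positive probability from some starting point and time.

Indeed, by Lévy's zero–one law and the absolute continuity of the law of $X_{\tau_t}$, for all large $t$ there is then a set of positive Lebesgue measure from which $X$ stays in $\mathcal K$ after $\tau_t$ with probability above $1/2$. The Gaussian term in (3) gives $m_t$ an everywhere positive density. Lemma 1, with $\mathcal K\subset\mathbb B_R$ and $\delta_t<1/2$, completes the argument.

Write points as $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$.

### E.1 The case $2\le\alpha\le4$

The construction is modeled on Whitney's arc of critical points [19]. Choose $\beta'\in(\beta_*,\min\{\beta,1\})$, then $s\in(1,d)$, and then an integer $M\ge6$, such that

$$\beta'\Big(1+\frac{2(s-1)}\alpha-\frac2M\Big)>1.\tag{13}$$

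*Folding a line.* For small $\ell$, there are $N\ge\ell^{-s}$ homotheties $\Gamma_i$ of ratio $\ell$ that map $\mathbb B_1$ to disjoint balls in its interior. Choose another $N$ such homotheties $\sigma_i$, of ratio $\kappa<1/N<\ell$, whose image balls are centered on the $x$-axis. Let $K$ be the Cantor set on the axis generated by the $\sigma_i$.

Since $d\ge2$, disjoint balls can be shrunk, moved past one another, and expanded by smooth flows. So there is a diffeomorphism $\Phi_1$, supported in the interior of $\mathbb B_1$, that equals $\Gamma_i\sigma_i^{-1}$ near $\sigma_i\mathbb B_1$. Define $\Phi=\Phi_1$ outside $\bigcup_i\sigma_i\mathbb B_1$, and extend it by the rule $\Phi\sigma_i=\Gamma_i\Phi$ on $\mathbb B_1$. Then $\Phi$ is a homeomorphism and is a diffeomorphism off $K$.

Call the union of the balls of generation $k$, minus those of generation $k+1$, the $k$th *shell*. On its image, $|\nabla^m\Phi^{-1}|\le C\kappa^k\ell^{-km}$ for $1\le m\le4$, and the singular values of $\nabla\Phi^{-1}$ are comparable to $(\kappa/\ell)^k$. Since $\kappa<\ell$ and the balls are separated, $\Phi^{-1}$ is Lipschitz.

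*The field.* Let $\rho(x)\asymp\operatorname{dist}(x,K)$ be a regularized distance, smooth off $K$ with $|\rho^{(m)}|\le C_m\rho^{1-m}$ [20, Ch. VI]. Define $p\in(0,\alpha)$ by $\kappa^p=\ell^\alpha$. For a small $\theta>0$, set

$$w=(\rho^6+|y|^6)^{1/6},\qquad F_0=|y|^2w^{p-2},\qquad\varphi(x)=\theta\int_{-2}^x(a+2)\rho(a)^M\,da,$$

with $F_0=0$ on $K$. Let $f=(F_0+\varphi)\circ\Phi^{-1}$.

We have $y\cdot\nabla_yF_0\ge\min\{2,p\}F_0$, and $\varphi$ is strictly monotone on each side of $-2$. Hence $(-2,0)$ is the only local minimum of $f$. Also, $f\to\infty$ at infinity.

From now on, all functions are composed with $\Phi^{-1}$, and estimates are on a fixed bounded set. Put $\varrho=w^{p/\alpha}$. On the image of the $k$th shell, $\varrho\asymp\ell^k\asymp\operatorname{dist}(\cdot,\Phi K)$. The chain rule gives

$$|\nabla^mF_0|+|\nabla^mw^p|+\theta^{-1}|\nabla^m\varphi|\le C\varrho^{\alpha-m}\quad(1\le m\le4),\qquad|\nabla F_0|\ge c\frac{|y|}w\varrho^{\alpha-1}.\tag{14}$$

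Moreover, $f$ oscillates by at most $C\ell^{k\alpha}$ on each image ball of generation $k$. Thus $|f(z)-f(z_0)|\le C|z-z_0|^\alpha$ for $z_0\in\Phi K$. Together with (14), this shows that $f\in C^\alpha$.

*The diffusion stays in the valley.* Let $Z=F_0-\theta w^p$ and $b(\tau)=\tau^{-\beta'}$. Where $Z\ge b$, we have $|y|\ge\sqrt\theta\,w$ and $\varrho^\alpha\ge b$. Fix $\theta$ so small that (14) gives $\nabla Z\cdot\nabla f\ge c\varrho^{2\alpha-2}$ there. As $\tau\to\infty$, both $T\varrho^{\alpha-2}$ and $\varrho^\alpha/\tau$ are $o(\varrho^{2\alpha-2})$ uniformly in this region.

Apply Itô's formula, which holds for functions with Lipschitz gradient because the diffusion is nondegenerate. For small $c_1$ and large $\tau$, the process $\exp\big(c_1\tau^\beta(Z-b)\big)$ has nonpositive drift where $Z\ge b$, and drift at most $C\tau^C$ elsewhere.

Start on the folded axis at time $2^J$, and stop when $|x|=1$ or $Z=2b$. The probability of stopping with $Z=2b$ during $[2^j,2^{j+1}]$ is at most $C2^{Cj}\exp(-c2^{(\beta-\beta')j})$, which is summable. Furthermore,

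$$Z<2b\quad\Longrightarrow\quad|y|\le\rho\ \text{ or }\ w^p\le2b/\theta,\tag{15}$$

according as $|y|^2\le2\theta w^2$ or not. In particular, the stopped process is bounded.

*The diffusion cannot traverse the valley.* Let $\mathfrak c(x)$ be the Cantor function that increases by $N^{-k}$ across each piece of $K$ of generation $k$. Fix $j$ and write $b=b(2^j)$. Let $m$ and $k$ be the least integers with $\kappa^{mp}\le b$ and $\kappa^{kM}\le b$. Then $k\le m$.

Let $\psi$ be obtained from $\mathfrak c$ by linear interpolation across the convex hulls of the pieces of generation $m$. Let $O=\{|x|<1,\ Z<2b\}$. By (15), $w\le C\kappa^m$ at the points of $O$ where $\nabla\psi\ne0$. Hence, almost everywhere on $O$,

$$|\nabla\psi|\le C(N\kappa)^{-m}(\kappa/\ell)^m\le Cb^{(s-1)/\alpha}=:\Lambda.$$

Suppose that $\mathfrak c(x)$ changes by more than $2N^{-k}$ during $[2^j,2^{j+1}]$, before stopping. Then $x$ visits both endpoints of some piece of generation $k$. At those two times $\rho=0$, so $F_0\le Cb$. The two values of $\varphi$ differ by at most $C\kappa^{kM}\le Cb$. So $f$ changes by at most $Cb$, while $\psi$ changes by $N^{-k}\ge\kappa^k\ge cb^{1/M}$.

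Apply Lemma 2 to $\pm a\psi$ with $a=(b2^{-j})^{1/2}/(\Theta_j\Lambda)$. Since $b/\Theta_j\ge j^2$ for large $j$, outside probability $Ce^{-cj^2}$ we obtain

$$cb^{1/M}\le C\Lambda(2^jb)^{1/2}.$$

For large $j$ this contradicts (13).

The integer $k$ grows linearly with $j$, so the bounds $2N^{-k}$ are summable. Start where $\mathfrak c(x)=1/2$, with $J$ large. With positive probability the process is never stopped, and it remains in a compact subset of $\Phi(\{|x|\le1\})$. This set does not contain $(-2,0)$.

### E.2 The case $\alpha>4$

Here $\beta>2/(d+1)$. For an integer $M\ge0$ and an odd $k\ge3$, let

$$f(z)=|y|^2|z|^{2M}+\frac{x^{k+1}}{k+1}-\frac{x^k}{k}.$$

This polynomial tends to infinity, and its only local minimum is $(1,0)$.

*Suppose that $\beta\le1$.* We use the familiar entropic drift toward the wide part of a valley (see, e.g., [21]). Put $p=(M-1)(d-1)$ and $q_M=1+(p-2)/(2M+2)$. Since $q_M\to(d+1)/2$, we can choose $M$ and then $k$ so that $p\ge3$ and $\beta(q_M-2p/k)>1$.

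Let $\omega=|y|^2/|z|^2$ and $V=|z|^pe^{-Mp\omega/2}$. The identities $|z|^2|\nabla\omega|^2=4\omega(1-\omega)$ and $|z|^2\Delta\omega=2(d-1)-2d\omega$ give

$$\nabla(|y|^2|z|^{2M})\cdot\nabla V\ge2p\,\omega|z|^{2M}V,\qquad\Delta V\le(-p+C\omega)V/|z|^2.$$

Let $b=\tau^{-2\beta/k}$. For $|z|\le b$ and large $\tau$, the drift of $V$ is at most

$$\frac V{|z|^2}\Big[\omega\big(CT-2p|z|^{2M+2}\big)-pT+C|z|^k\Big]\le CT^{q_M}-\frac{pT}{2b^2}V.$$

Since $\tau T/b^2\to\infty$, the drift of $V/b^p$ is at most $CT^{q_M}/b^p$, which is integrable. Reaching $|z|=b$ requires $V/b^p\ge e^{-Mp/2}$. By optional stopping, a diffusion started at the origin late enough never does so, with positive probability.

*Suppose that $\beta>1$.* We use the one-dimensional mechanism of [6, 7]. Take $M=0$, $0<\eta<(\beta-1)/2$, and $k$ with $\eta(k-2)>1$. Start at $(-1/2,0)$ at a late time. The coordinate $y$ is an Ornstein–Uhlenbeck process with integrable noise variance, so it is a.s. bounded.

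With positive probability, $n_\tau=\int_\tau^\infty\sqrt{2T}\,dB^1$ satisfies $|n_\tau|\le\tau^{-\eta}$ at all later times. On this event, $\zeta=-(x+n)$ obeys $\dot\zeta=-x^{k-1}(1-x)$. At a first time with $\zeta=2\tau^{-\eta}$, we would have

$$|\dot\zeta|\le2(3\tau^{-\eta})^{k-1}<2\eta\tau^{-\eta-1}.$$

This is incompatible with reaching that curve from above. Hence $\zeta>2\tau^{-\eta}$ forever, $\zeta$ decreases, and $x$ stays in $[-1,0]$. ∎
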